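# Online Learning a Binary Labeling under a Submodular Measure of Complexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** graph labeling, online learning, submodular functions, oracle lower bounds

## Abstract

The cut size and the frontier size of a graph labeling are both submodular set functions. We ask whether submodularity alone lets an efficient online learner predict almost as well as an optimal one, and show that the answer depends on symmetry. We give a deterministic polynomial-time algorithm, *Annex*, that uses the measure only through its values. For every symmetric submodular measure on $n$ vertices and every labeling of complexity $k$, it makes $O(\log^2 n\log(k+2))$ times the optimal number of mistakes. Without symmetry this is impossible. Every learner that evaluates the measure polynomially many times can be forced to make $\mathrm{opt}^{5/4}$ mistakes, up to logarithmic factors, where $\mathrm{opt}$ is the optimum. The lower bound is unconditional, and a polynomial gap remains even against the optimum for a polynomially larger complexity.

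## 1. Introduction

Suppose that the members of a known network are presented one at a time, and we must guess a hidden binary attribute of each before it is revealed. We can succeed only if the labeling is simple in some sense. The usual measure of simplicity is the cut size. (Brautbar, 2009) proposed the frontier size, the number of vertices with an oppositely labeled neighbor, which remains informative on dense graphs. Other data call for the number of split hyperedges, the rank of the adjacency matrix between the two classes, or the mutual information between them. All of these measures are symmetric and submodular. The number of arcs leaving the positive class in a directed graph is submodular but not symmetric.

For any such measure we would like an efficient algorithm that is nearly optimal on the instance at hand. The Halving algorithm is nearly optimal, but it takes a vote over exponentially many labelings. Submodularity lets us find a simplest consistent labeling efficiently, but even on a path such a labeling can predict wrongly in almost every round.

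In Section 2 we give one efficient algorithm that is optimal up to logarithmic factors for all symmetric submodular measures. It needs no graph or hypergraph representation of the measure, and no estimate of the complexity of the labeling. In Section 3 we prove that no such algorithm exists for general submodular measures. Section 5 discusses earlier work and the ideas we borrow from it.

## 2. The 'Annex' algorithm

Let $V$ be a set of $n\ge2$ vertices, each presented at most once. We identify a labeling with its set of '+' vertices and denote the true labeling by $Y$. A *measure* is a function $f:2^V\to\{0,1,\dots,F\}$, with $F\ge1$ known, such that $f(\emptyset)=0$ and
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B).$$
The learner may query the value of $f$ on any set. The measure is *symmetric* if $f(S)=f(V\setminus S)$ for all $S$. In that case, replacing $B$ by its complement gives
$$f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).\tag{1}$$

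Let $H_k=\{S:f(S)\le k\}$ and let $d(k)$ be its VC dimension. Let $\mathrm{opt}(k)$ be the best worst-case number of mistakes on $H_k$ of a deterministic learner that knows $f$ and $k$ and has unlimited time. By (Littlestone, 1988),
$$d(k)\le \mathrm{opt}(k)\le\log_2|H_k|.$$

In this section $f$ is symmetric. For $\rho>0$, disjoint sets $A,B$, and $v\notin B$, define
$$G_\rho(A,B)=\min\{f(S)+\rho|S| : A\subseteq S\subseteq V\setminus B\},$$
$$\Delta_\rho(v\mid A,B)=G_\rho(A\cup\{v\},B)-G_\rho(A,B).$$
Let $P$ and $N$ be the vertices labeled '+' and '−' before $v$ is presented. The prices at which the two sides can annex $v$ are
$$\Delta^+_\rho(v)=\Delta_\rho(v\mid P,N),\qquad \Delta^-_\rho(v)=\Delta_\rho(v\mid N,P).$$

**Algorithm 1** Annex

**Input:** a vertex $v$ whose label is requested

1. **For** each *level* $\tau=F,F/4,F/16,\dots$ with $\tau\ge 1/(64n)$:
   - Let the *scale* $\mu=\mu_\tau(v)$ be the least of $1,2,4,\dots$ such that $\min\{\Delta^+_{\tau/\mu}(v),\Delta^-_{\tau/\mu}(v)\}\le\tau$.
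   - **If** $\Delta^-_{\tau/\mu}(v)>2\tau$, predict '+' and stop.
   - **If** $\Delta^+_{\tau/\mu}(v)>2\tau$, predict '−' and stop.
2. Predict arbitrarily.

A consistent labeling that minimizes $f$ puts $v$ on some side, and the price for that side is at most $\rho n$. Hence $\mu<2n$. A prediction therefore takes $O(\log n\log(nF))$ submodular minimizations, each of which takes polynomial time (Schrijver, 2000).

**Theorem 2.1 (upper bound)** *For any symmetric measure $f$, any labeling $Y$ with $f(Y)=k$, and any sequence of requests,*
$$m_{Annex}=O\big(d(k)\log^2 n\,\log(k+2)\big).$$
*In particular, $m_{Annex}=O(\log^2 n\log(k+2))\cdot\mathrm{opt}(k)$.*

**Proof:**

Put $q=d(k)+1$. Since $\emptyset,V\in H_k$, we have $q\le 2d(k)$. By symmetry it suffices to count the mistakes on vertices of $Y$, and below a *mistake* means such a vertex. For a set $D$ of mistakes, let $P_D$ be the vertices labeled '+' before the first vertex of $D$ was presented.

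The plan is to turn many mistakes into $q$ vertices shattered by sets of value slightly above $k$. These sets let us repeat the argument with a smaller excess over $k$, until the excess drops below one. We need four lemmas.

**Lemma 2.1.1** *$\Delta_\rho(v\mid A,B)$ does not increase when $A$ grows or $B$ shrinks.*

**Proof:**

Let $A\subseteq A'$ and $B'\subseteq B$. Let $S$ attain $G_\rho(A\cup\{v\},B)$ and let $S'$ attain $G_\rho(A',B')$. Then $S\cup S'$ is feasible for $(A'\cup\{v\},B')$ and $S\cap S'$ is feasible for $(A,B)$. Apply submodularity. ∎

**Lemma 2.1.2** *Let $D$ be a set of mistakes.*

*(a) Suppose that $\Delta^-_\rho(v)\le\theta$ for all $v\in D$. Then there are sets $Z(A)$, for $A\subseteq D$, such that $A\subseteq Z(A)\subseteq Y\setminus P_D$, such that $A\subseteq Z(B)$ implies $Z(A)\subseteq Z(B)$, and such that*
$$f(W\setminus Z(A))+\rho|W\cap Z(A)|\le f(W)+\theta|A|\quad\text{for all }W\subseteq Y.\tag{2}$$

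*(b) Suppose that $\rho\ge0$ and each $v\in D$ has $\Delta^-_{\rho_v}(v)\le\theta$ for some $\rho_v\ge\rho$. Then some $Z$ with $D\subseteq Z\subseteq Y\setminus P_D$ satisfies $f(Y\setminus Z)+\rho|Z|\le k+\theta|D|$.*

**Proof:**

(a) The function $\phi(Z)=f(Y\setminus Z)+\rho|Z|$ is submodular. Let $Z(A)$ be its inclusion-minimal minimizer subject to $A\subseteq Z\subseteq Y\setminus P_D$. Suppose that $A\subseteq Z(B)$. We have $\phi(Z(A)\cup Z(B))\ge\phi(Z(B))$, and so $\phi(Z(A)\cap Z(B))\le\phi(Z(A))$. Minimality gives $Z(A)\subseteq Z(B)$.

By symmetry of $f$,
$$\phi(Z(A))+\rho|V\setminus Y|=G_\rho((V\setminus Y)\cup A,P_D).$$
By Lemma 2.1.1, adding a vertex of $D$ to $A$ raises this quantity by at most $\theta$. Therefore
$$\phi(Z(A))\le\phi(Z(\emptyset))+\theta|A|\le\phi(Z(A)\setminus W)+\theta|A|.$$
With $T=Y\setminus Z(A)$, this reads $f(T)+\rho|W\cap Z(A)|\le f(T\cup W)+\theta|A|$. Submodularity for $T$ and $W$ now gives (2).

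(b) Apply (a) to each singleton $\{v\}$ with its own $\rho_v$. Remove the resulting sets from $Y$ one at a time and add up the inequalities (2). ∎

A *$K$-anchor* consists of sets $Z_1,Z_2\subseteq Y$ and sets of already labeled vertices $R_1\subseteq Z_1\setminus Z_2$ and $R_2\subseteq Z_2\setminus Z_1$ such that, for $i=1,2$,
$$f(Y\setminus Z_i)\le k+K,\qquad f(W)\ge k-K\ \text{ whenever } R_i\subseteq W\subseteq Y.$$
Its *size* is $|Z_1\cup Z_2|$. Four empty sets form a $k$-anchor.

**Lemma 2.1.3** *Suppose that a $K$-anchor and a set $D$ of mistakes satisfy $R_1\cup R_2\subseteq P_D$ and $D\cap Z_2=\emptyset$. Then for every $\rho>0$ and every $Z$ with $D\subseteq Z\subseteq Y\setminus P_D$,*
$$\sum_{v\in D}\Delta^+_\rho(v)\le f(Y\setminus Z)-k+\rho|Z|+5K+\rho|Z_1|.$$

**Proof:**

Write $T=Y\setminus Z$ and $T_i=Y\setminus Z_i$. Since $T\cup T_1$ contains $R_2$, submodularity gives $f(T\cap T_1)\le f(T)+2K$. Let
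$$Z^*=T_2\setminus(T\cap T_1)=(Z\cup Z_1)\setminus Z_2.$$
The opposite difference $(T\cap T_1)\setminus T_2$ contains $R_2$, so (1) gives $f(Z^*)\le f(T)+4K$. Note that $Z^*$ contains $D$ and $R_1$.

Let $W$ attain $G_\rho(P_D,V\setminus Y)$. Then $R_1\subseteq W\cap Z^*\subseteq Y$. Adding the vertices of $D$ in order of arrival and using Lemma 2.1.1,
$$\begin{aligned}\sum_{v\in D}\Delta^+_\rho(v)&\le G_\rho(P_D\cup D,V\setminus Y)-G_\rho(P_D,V\setminus Y)\\&\le f(W\cup Z^*)-f(W)+\rho|Z^*|\\&\le f(Z^*)-f(W\cap Z^*)+\rho|Z^*|.\end{aligned}$$
Finally, $f(W\cap Z^*)\ge k-K$ and $|Z^*|\le|Z|+|Z_1|$. ∎

**Lemma 2.1.4** *In Lemma 2.1.2(a), let $X\subseteq D$ be minimal with $D\subseteq Z(X)$. If $|X|\ge2q$, then $\theta q\ge1$, and there is a $\theta q$-anchor contained in $Z(R)$ for some $R\subseteq X$ with $|R|=2q$.*

**Proof:**

No $x\in X$ lies in $Z(X\setminus\{x\})$, since that set would then contain $Z(X)$ and hence $D$. Therefore $Z(A)\cap X=A$ for every $A\subseteq X$.

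Choose disjoint $R_1,R_2\subseteq X$ of size $q$, and put $R=R_1\cup R_2$ and $Z_i=Z(R_i)$. By (2), $f(Y\setminus Z_i)\le k+\theta q$. If $R_i\subseteq W\subseteq Y$, then the sets $W\setminus Z(A)$ with $A\subseteq R_i$ shatter $R_i$, and each has value at most $f(W)+\theta q$. Since $H_k$ shatters no $q$ vertices,
$$f(W)+\theta q\ge k+1.$$
This gives the remaining anchor condition. Taking $W=Y$ gives $\theta q\ge1$. ∎

We now return to the theorem. For the analysis only, each level $\tau$ holds at most one anchor at a time, which is a $K_\tau$-anchor. Call $\tau$ *coarse* if $8q\tau\ge k+1$. A coarse level has $K_\tau=k$ and always holds the empty anchor. Any other level has $K_\tau=8q\tau$ and starts with no anchor. Thus $K_\tau\le 8q\tau$ for all levels. Let $\Omega_\tau$ be the size of the current anchor, or $\infty$ if there is none.

New anchors will come from Lemma 2.1.4 with $\theta q=K_\tau$, so a level with $8q\tau<1$ never holds one. This applies to the last level, where $\tau<1/(16n)$.

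A mistake $v$ is *covered* at $\tau$ if the algorithm reaches that level on $v$, if $\Omega_\tau\le192q\mu_\tau(v)$, and if $v$ lies outside the set $Z_2$ of that level's anchor. Every mistake is covered at the first level, which is coarse.

When a mistake $v$ occurs, let $\tau$ be the smallest level at which it is covered, and let $\mu=\mu_\tau(v)$. Put $v$ in the *bin* $(\tau,\mu,t)$, where $t$ is the first of the following cases that applies.

1. The algorithm stops at level $\tau$.
2. $\Omega_{\tau/4}>24q\mu$.
3. $v$ lies in the set $Z_2$ of the anchor of level $\tau/4$.
4. $\mu_{\tau/4}(v)<\mu/8$.

The list is exhaustive. If the first three cases fail, then $v$ can be uncovered at $\tau/4$ only because $192q\mu_{\tau/4}(v)<\Omega_{\tau/4}\le24q\mu$.

Whenever the anchor of a level changes, we empty the bins of that level and of the preceding one. Hence all vertices in a bin of level $\tau$ arrived after the current anchors of levels $\tau$ and $\tau/4$ were installed.

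Let $D$ be the content of a bin $(\tau,\mu,t)$, and put
$$E=5K_\tau+(2\tau/\mu)\Omega_\tau\le424q\tau.$$
Every $Z$ with $D\subseteq Z\subseteq Y\setminus P_D$ satisfies $f(Y\setminus Z)\ge k-K_\tau$, because $Y\setminus Z$ contains $R_1$. It also satisfies
$$\tau|D|\le f(Y\setminus Z)-k+(2\tau/\mu)|Z|+E.\tag{3}$$
For $\mu=1$ this follows from $|Z|\ge|D|$. For $\mu>1$, minimality of $\mu$ gives $\Delta^+_{2\tau/\mu}(v)>\tau$ on $D$, and Lemma 2.1.3 applies.

A mistake was not predicted '+'. So at every level it reaches, its price $\Delta^-$ at the chosen scale is at most twice that level. We now bound the four kinds of bins.

*Case 1.* With $\rho=\tau/\mu$, we have $\Delta^-_\rho\le\tau$ and $\Delta^+_\rho>2\tau$ on $D$. Lemmas 2.1.2(b) and 2.1.3 give $2\tau|D|\le\tau|D|+E$. Hence $|D|\le E/\tau\le 424q$.

*Case 2.* Use Lemma 2.1.2(a) with $\rho=\tau/\mu$ and $\theta=2\tau$. Taking $W=Y$ in (2), we get for all $A\subseteq D$
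$$f(Y\setminus Z(A))-k+\rho|Z(A)|\le2\tau|A|,\qquad \rho|Z(A)|\le2\tau|A|+8q\tau.$$
Let $X$ be as in Lemma 2.1.4. Substituting $Z(X)$ in (3) gives $|D|\le4|X|+432q$. So when $|D|$ reaches $440q$, we have $|X|\ge2q$. Lemma 2.1.4 then yields a $2q\tau$-anchor of size at most $12q\tau/\rho=12q\mu$.

Level $\tau/4$ is not coarse, since $\Omega_{\tau/4}>0$, and so $K_{\tau/4}=2q\tau$. We install the new anchor there, which empties the bin. Its size is less than half of the previous $\Omega_{\tau/4}$.

*Case 3.* Denote the sets of the anchor of level $\tau/4$ by $R_i'$ and $Z_i'$. Take $Z$ from Lemma 2.1.2(b) with $\rho=0$ and $\theta=\tau/2$, using the prices at level $\tau/4$. Since $Y\setminus(Z\cup Z_2')$ contains $R_1'$, submodularity gives
$$f(Y\setminus(Z\cap Z_2'))\le f(Y\setminus Z)+2K_{\tau/4}\le k+\tau|D|/2+4q\tau.$$
The set $Z\cap Z_2'$ contains $D$ and has at most $24q\mu$ vertices. Substituting it in (3) gives $|D|\le952q$.

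*Case 4.* At level $\tau/4$, each $v\in D$ has $\Delta^-_{\rho_v}(v)\le\tau/2$, where $\rho_v=\tau/(4\mu_{\tau/4}(v))>2\tau/\mu$. Lemma 2.1.2(b) and (3) give $|D|\le848q$.

It remains to add up. Each level has $O(\log n)$ bins. If $\tau/4$ is coarse, then only Case 1 occurs at level $\tau$, its bins are never emptied, and $E=5k$. The bounds $5k/\tau$ form a geometric series, so these levels together receive $O(q\log n)$ mistakes.

Any other level that receives a mistake has $1\le8q\tau<4(k+1)$. There are $O(\log(k+2))$ such levels. The anchor of a level changes $O(\log n)$ times, since installed anchors are nonempty and each replacement halves the size. So each bin is emptied $O(\log n)$ times, and it never holds more than $952q$ vertices. Each of these levels therefore receives $O(q\log^2n)$ mistakes. ∎

**Example 2.2** *The frontier size counts the closed neighborhoods that a labeling splits, so it is a symmetric measure. Take cliques $A,B,C_1,\dots,C_t$ with $5t$ vertices each. Join each $C_i$ to $A$ by a perfect matching, and join one vertex of each $C_i$ to the same $t$ vertices of $B$. Label only $B$ as '−'.*

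*The frontier size is $2t=\Theta(\sqrt n)$. Only four labelings have a frontier this small, so Annex makes $O(\log^3n)$ mistakes. The cut size is $t^2$, which is enough to flip any $\lfloor t/6\rfloor$ of the cliques $C_i$ in a constant labeling. Hence every bound that depends only on the graph and the cut size is $\Omega(\sqrt n)$.*

## 3. Measures without symmetry

We now show that symmetry cannot be removed from Theorem 2.1. The learner may be randomized and may compute for as long as it likes. Only its queries to $f$ are counted.

**Theorem 3.1 (lower bound)** *Let $m,s,\Lambda$ be positive integers and let $L=7\cdot10^6s^3m^4\Lambda$. There is an $n$, polynomial in $m,s,\Lambda$, with the following property. For every learner that makes at most $e^\Lambda/(80m^2)$ queries, there are a measure $f$ on $n$ vertices, a labeling $Y$, and a sequence of requests such that*
$$\mathrm{opt}(s\cdot f(Y))=O(L\log n),$$
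*while the learner makes at least $mL/35$ mistakes in expectation.*

**Proof:**

The requests come in $m$ rows of $m$ batches. A batch looks unconstrained when it is presented. Its positive vertices are held in place by the next row, and its negative vertices by a later part of its own row. This keeps the optimum small, but the learner cannot locate these later parts in time.

Set
$$r=10^6s^2m^2\Lambda,\qquad k=7m^2r,\qquad b=smr,\qquad \eta=\frac1{sm},$$
$$c=8s^2m^3r,\qquad w=100sm^2c,$$
so that $L=sk$. The values of our $f$ will be multiples of $\eta$. Scaling them to integers changes nothing.

For $1\le j\le m$, *row* $j$ consists of a block $Q_j$ of size $w$, blocks $C_{j,1},\dots,C_{j,m}$ of size $c$, and batches $B_{j,1},\dots,B_{j,m}$ of size $b$. Each batch is divided into pairs, with one positive and one negative vertex in each pair. Let $h$ be the total size of the rows. One more block $O$, of size $2h^2$, completes $V$. These roles are assigned to the vertices uniformly at random. The labeling $Y$ consists of the blocks $Q_j$ and the positive batch vertices.

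A *state* $x$ has a bit $x_O$ for $O$, a bit $x_j$ for $Q_j$, and a bit $x_{j,i}$ for $C_{j,i}$. We require that either $x_O=0$ or all bits are $1$. By convention $x_{m+1}=0$ and $x_{j,m+1}=1$. For $\ell=1,2$, let $g_\ell(S,x)$ be the sum of three costs.

* The *toll* is $2mr\sum_j|x_j-x_O|+r\sum_{j,i}|x_{j,i}-x_j|$.

* Each vertex $u$ pays a *home cost*. The home bit of a block vertex is the bit of its block. The home bit of a vertex of $B_{j,i}$ is $x_j$ if $\ell=1$, and $x_{j,i}$ if $\ell=2$. The cost is zero except as follows.

| | $u\in S$, home bit $0$ | $u\notin S$, home bit $1$ |
|---|---|---|
| $\ell=1$ | $1$ | $\eta$ |
| $\ell=2$ | $\eta$ | $1$ |

* Some vertices pay a *penalty* of $1$. For $\ell=1$, a negative $u\in B_{j,i}\cap S$ pays it if $x_j=1$ and $x_{j,i+1}=0$. For $\ell=2$, a positive $u\in B_{j,i}\setminus S$ pays it if $x_{j,i}=0$ and $x_{j+1}=1$.

Define
$$f(S)=\min_xg_1(S,x)+\min_xg_2(S,x).$$

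**Lemma 3.1.1** *The function $f$ is submodular, $f(\emptyset)=0$, $f(Y)\le k$, and $\mathrm{opt}(L)=O(L\log n)$.*

**Proof:**

Let $z$ indicate whether $u\in S$. The toll and the home costs are nonnegative combinations of terms $a(1-a')$ in binary variables, and such terms are submodular. A penalty combines with the home cost of weight $1$ of the same vertex to give
$$z(1-x_jx_{j,i+1})\quad\text{or}\quad(1-z)\big(1-(1-x_{j,i})(1-x_{j+1})\big).$$
Both are submodular, because a product of bits, or of complemented bits, is supermodular. The states are closed under coordinatewise minimum and maximum, so minimizing over them preserves submodularity.

The all-zero state gives $f(\emptyset)=0$. For $Y$, take $x_O=0$, all $x_j=1$, and all $x_{j,i}=0$. Each $g_\ell$ then equals $3m^2r+\eta m^2b/2=k/2$.

Now let $f(S)\le L$. If the two minimizing states differed on a block, each vertex of that block would pay at least $\eta$, for a total of at least $\eta c>L$. So they are the same state $x$.

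Given $x$, a vertex has two options, to be in $S$ or not. Call it *free* if neither option costs it $1$ or more, and *torn* if both do. There are at most $L$ torn vertices, and no block vertex is free. For batch vertices:

* A positive vertex in row $j$ can be free only if $(x_j,x_{j+1})=(1,0)$. It is torn if this pair is $(0,1)$.
* A negative vertex of $B_{j,i}$ can be free only if $(x_{j,i},x_{j,i+1})=(0,1)$. It is torn if this pair is $(1,0)$.

The numbers of ascents and descents in a bit sequence differ by at most one. So there are at most $L+mb\le2L$ free vertices.

The set $S$ is determined by $x$, the choices of the free vertices, and the at most $L$ vertices that pay $1$ or more, together with their choices. Hence
$$|H_L|\le2^{m^2+m+1}\,2^{2L}(2n+1)^L.$$
Since $\mathrm{opt}(L)\le\log_2|H_L|$, the lemma follows. ∎

The batches are presented in lexicographic order of $(j,i)$. At the start of *stage* $(j,i)$ we tell the learner all roles in the earlier rows, the vertex set of row $j$, and the sets $C_{j,i'}$ and $B_{j,i'}$ for $i'\le i$, with their unordered pairs. Then $B_{j,i}$ is presented pair by pair, each pair following a fixed order of $V$.

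During this stage, let $U_0$ be the set of vertices outside rows $1,\dots,j$, and let $U_1$ be the unidentified part of row $j$. Call the bits of the rows after $j$ *late*, and the bits $x_{j,i'}$ with $i<i'\le m$ *pending*. A state is *plain* if it is all ones, or if $x_O$ and all late bits are $0$ and all pending bits equal $x_j$. Define $f_{j,i}$ like $f$, but minimizing over plain states only.

In a plain state the home bits are constant on $U_0$ and on $U_1$, and only earlier batches pay penalties. Thus $f_{j,i}$ is determined by what has been revealed at the start of the stage.

**Lemma 3.1.2** *Fix $S$, and condition on everything revealed up to any moment of stage $(j,i)$. Then $f(S)=f_{j,i}(S)$ with probability at least $1-8m^2e^{-\Lambda}$.*

**Proof:**

Fix $\ell$. For $A\subseteq V$, let $\delta(A)$ be the home cost of $A$ with all home bits $1$, minus its home cost with all home bits $0$. This function is additive, and $|\delta(A)|\le|A|$.

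The *home* of a bit is the set of vertices that have it as their home bit. The *test sets* are the homes of the late bits, the homes of the pending bits, and $Q_j$. Each test set $A$ is a uniformly random subset of a given size of $U=U_0$ or $U=U_1$. So $\delta(A)$ has mean $\bar\delta(A)=|A|\delta(U)/|U|$.

If $A$ contains one of the blocks $Q_{j'}$, put $r_A=mr$; in this case $|A|\le2w$. Otherwise put $r_A=r$; in this case $|A|\le2c$. The parameters ensure that $\eta|A|\ge\Lambda$ and $6\sqrt{\Lambda\eta|A|}\le r_A/2$.

We have $\delta(A)=\pm(\eta|A|-(1+\eta)X)$, where $X$ is $|A\cap S|$ or $|A\setminus S|$. In particular, $(1+\eta)\mathbb EX\le\eta|A|+|\bar\delta(A)|$. Bernstein's inequality, which also holds for sampling without replacement (Hoeffding, 1963), gives $|X-\mathbb EX|\le\sqrt{2\Lambda\,\mathbb EX}+\Lambda$ except with probability $2e^{-\Lambda}$. When this bound holds,
$$|\delta(A)-\bar\delta(A)|\le2\sqrt{\Lambda\eta|A|}+2\sqrt{\Lambda|\bar\delta(A)|}+2\Lambda\le\frac{|\bar\delta(A)|+r_A}{2},$$
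where we used $2\sqrt{\Lambda y}\le y/2+2\Lambda$.

There are at most $4m^2$ test sets over both values of $\ell$. Assume that the bound holds for all of them. Then for $\sigma=\pm1$,
$$\sigma\delta(A)<-r_A\ \Longrightarrow\ \sigma\bar\delta(A)<-r_A/3,\tag{4}$$
$$\sigma\bar\delta(A)\le0\ \Longrightarrow\ \sigma\delta(A)\le(\sigma\bar\delta(A)+r_A)/2.\tag{5}$$

Let $x$ minimize $g_\ell(S,\cdot)$. We turn it into a plain minimizer, and may assume that $x_O=0$.

*Late bits.* Set all late bits to $0$. This creates no penalty. It lowers the cost by at least $\sum(r_A+\delta(A))$, summed over the homes $A$ of the changed bits. So the new state is a minimizer unless one of these homes has $\delta(A)<-r_A$.

In that case (4) gives $\bar\delta(A)<-1$. Since $|A|\le h$ and $|U_0|\ge2h^2$, we get $\delta(U_0)<-2h$, and hence $\delta(O)<-h$. The all-ones state has no toll and no penalties, and its home cost outside $O$ is at most $h$. It is therefore strictly cheaper than $x$, a contradiction. So we may assume that the late bits of $x$ are $0$.

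*Pending bits.* Let $\sigma=1$ if $x_j=0$, and $\sigma=-1$ otherwise. Set all pending bits equal to $x_j$. This creates no penalty. It lowers the cost by at least $\sum(r+\sigma\delta(A))$, summed over the homes of the changed bits. So we are done unless one of these homes has $\sigma\delta(A)<-r$.

In that case (4) gives $\sigma\delta(U_1)/|U_1|<-r/(6c)$. Starting again from $x$, flip $x_j$ and every pending bit that equals it. The cost changes as follows.

* By (5), the home cost of $Q_j$ changes by at most $-wr/(12c)+mr/2$.
* By (5), the homes of the flipped pending bits add at most $mr/2$.
* The other home costs add at most $mb$.
* The toll grows by at most $3mr$.
* The penalties grow by at most $mb$. Only row $j$ is affected if $\ell=1$, and only row $j-1$ if $\ell=2$.

The total change is less than $-8sm^2r+4mr+2sm^2r<0$, a contradiction. ∎

We now return to the theorem. Consider an ideal run in which queries during stage $(j,i)$ are answered by $f_{j,i}$, and the learner is held to its query limit. Queries made before the first request count toward stage $(1,1)$.

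These answers carry no information beyond what has been revealed. So the label of the first vertex of each pair is a fair coin to the learner, who makes $m^2b/4$ expected mistakes on these $m^2b/2$ vertices. For the same reason, Lemma 3.1.2 applies to each query of the ideal run. By the union bound, the ideal and real runs coincide with probability at least $9/10$.

The expected number of mistakes in the real run is thus at least
$$\frac{m^2b}4-\frac{m^2b}{20}=\frac{mL}{35}.$$
Some fixed assignment of roles does at least as well as this average. Since $s\cdot f(Y)\le L$, Lemma 3.1.1 completes the proof. ∎

Take $\Lambda=\lceil\ln^2m\rceil$, so that the query limit grows faster than any polynomial in $n$. The choices $s=1$ and $s=m$ give the two parts of the next statement.

**Corollary 3.2** *There is a constant $\gamma>0$ such that the following holds for every learner that makes polynomially many queries, and for infinitely many $n$.*

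1. *On some measure and labeling, the learner makes $M\ge n^\gamma$ mistakes in expectation, while $\mathrm{opt}(f(Y))\le M^{4/5}(\log n)^{O(1)}$.*
2. *On some measure and labeling, it makes at least $n^\gamma\cdot\mathrm{opt}(n^\gamma f(Y))$ mistakes in expectation.*

## 4. Possible extensions

### 4.1. Real-valued measures

Integrality was used only for the inequality $f(W)+\theta q\ge k+1$ in Lemma 2.1.4. For a real-valued symmetric measure, such as mutual information, fix $\varepsilon>0$ and run *Annex* on $f/\varepsilon$. The same proof, with $q=d(k+\varepsilon)+1$, gives $O(d(k+\varepsilon)\log^2n\log(k/\varepsilon+2))$ mistakes.

### 4.2. More than two labels

Run one copy of *Annex* for each class against the rest, and predict a class whose copy says '+', if there is one. A mistake requires some copy to err, so the bounds of Theorem 2.1 add over the classes.

### 4.3. Open questions

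We do not know whether the exponent $5/4$, or the logarithmic factors in Theorem 2.1, are best possible. Theorem 3.1 also leaves open the case of asymmetric measures given explicitly, for example by a directed hypergraph.

## 5. Comparison to previous results

1. (Brautbar, 2009) bounds the mistakes of *Majority* by the frontier size plus the independence number, and proves optimality on cliques. The bound is $\Omega(\sqrt n)$ in Example 2.2. *Majority* is much faster than *Annex* and needs only local information.

2. For the cut size $k$ of a connected graph, (Herbster et al., 2008) obtain $O(1+k\log n)$ mistakes by running nearest neighbor on a path. *Annex* may be viewed as a nearest neighbor rule with prices in place of distances. The algorithms of (Cesa-Bianchi et al., 2009; Herbster et al., 2015) are optimal on trees up to a constant, which is sharper than Theorem 2.1 in that case. (Cesa-Bianchi et al., 2013) are optimal up to logarithmic factors for the resistance-weighted cut size. That quantity is at least $t/6$ in Example 2.2, since every cut edge has an endpoint of degree $6t$. All of these algorithms rely on the edges of a graph.

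3. Symmetric submodular functions were proposed as measures of label complexity by (Guillory & Bilmes, 2011), for offline active learning. They too minimize the measure with a cardinality term added. Their error bound is shown to be best among bounds of one particular form, whereas Theorem 2.1 compares with all learners.

4. The Halving algorithm makes $O(d(k)\log n)$ mistakes for any measure, by Sauer's lemma. Theorem 3.1 shows that polynomially many queries cannot match this in general. For symmetric measures, (Oum & Sokołowski, 2026) encode all sets of value $k$ by $O(n^{4k})$ items, which is polynomial for fixed $k$. Our running time is polynomial for all $k$. The step in Lemma 2.1.4 that takes a minimal set of terminals and uncrosses the associated minimum cuts follows an idea of (Goemans & Ramakrishnan, 1995; Chandrasekaran & Chekuri, 2020).

5. Hiding a random set from a value oracle is the method of (Goemans et al., 2009; Svitkina & Fleischer, 2011), who use it for offline approximation problems. A single hidden set does not serve our purpose, because the requests and labels soon expose it. Section 3 nests many hidden sets so that exposing one leaves the next hidden. The arrangement in $m$ rows of $m$ batches is modeled on the extremal example for the Erdős–Szekeres theorem on monotone subsequences.

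## References

- Brautbar, M. (2009). Online learning a binary labeling of a graph. Technical Report MS-CIS-09-02, University of Pennsylvania.
- Cesa-Bianchi, N., Gentile, C., & Vitale, F. (2009). Fast and optimal prediction on a labeled tree. *COLT*.
- Cesa-Bianchi, N., Gentile, C., Vitale, F., & Zappella, G. (2013). Random spanning trees and the prediction of weighted graphs. *JMLR*, 14.
- Chandrasekaran, K., & Chekuri, C. (2020). Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time. *FOCS*.
- Goemans, M. X., Harvey, N. J. A., Iwata, S., & Mirrokni, V. (2009). Approximating submodular functions everywhere. *SODA*.
- Goemans, M. X., & Ramakrishnan, V. S. (1995). Minimizing submodular functions over families of sets. *Combinatorica*, 15.
- Guillory, A., & Bilmes, J. (2011). Active semi-supervised learning using submodular functions. *UAI*.
- Herbster, M., Lever, G., & Pontil, M. (2008). Online prediction on large diameter graphs. *NIPS*.
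- Herbster, M., Pasteris, S., & Ghosh, S. (2015). Online prediction at the limit of zero temperature. *NIPS*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.
- Oum, S., & Sokołowski, M. (2026). Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions. arXiv:2603.10710.
- Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80.
- Svitkina, Z., & Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40.
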